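\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\nc}{\nabla^c}
\newcommand{\ncc}{\nabla^{cc}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The exact order of accuracy of the chain rule for generalized centred simplex gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The centred simplex chain rule approximates the gradient of $f\circ g$ by sampling $f$ on the image of the sample set under $g$ and on the reflection of that image. If $g:\R^n\to\R^p$ and $p>n$, then the image flattens as the sample radius $\Delta$ tends to zero. We determine the effect of this on the accuracy of the rule. For every sample set, every $p$ and generic $g$, we prove that the worst-case error over $\mathcal C^\beta$ functions $f$ has exact order $\Delta^\omega$, and we give a formula for $\omega$ in terms of the polynomials that vanish on the sample set. Every integer $\omega\leq2$ occurs. For each analytic $g$ with nonzero Jacobian and almost every sample set, the rule has order two precisely when the number of directions is at least the dimension of the second osculating space of $g$. We also show that damping the pseudoinverse always restores convergence and, under a separation condition, gives the best order obtainable from the same function values.
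\end{abstract}

\section{Introduction}\label{sec:intro}

Many algorithms in derivative-free optimization (DFO) replace the gradient of the objective function by the gradient of a linear model fitted to function values \cite{AH}. This approximation, the \emph{simplex gradient}, has error $O(\Delta)$ on a well-poised sample set of radius $\Delta$ \cite{CSV,Kelley,Regis}. Reflecting the sample set through its reference point gives the \emph{centred simplex gradient}, whose error is $O(\Delta^2)$ \cite{Kelley}. Hare, Jarry-Bolduc and Planiden \cite{HJP} extended this to sample sets of any size, under the name \emph{generalized centred simplex gradient (GCSG)}.

An objective function built from several blackboxes can be treated one piece at a time. Calculus rules for simplex gradients are developed in \cite{HJ,Regis}, their centred versions in \cite{HJP}, and a framework that passes from the accuracy of submodels to the accuracy of a combined model in \cite{CHJ}. Our subject is the chain rule of \cite{HJP},
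\[
\ncc(f\circ g)(\X)=J^c_g(\X)^\top\nc f(g(\X)),\qquad g:\R^n\to\R^p,\quad f:\R^p\to\R .
\]
It differs from the other rules in one respect: the user chooses $\X$, but the sample set $g(\X)$ for $f$ is chosen by $g$. The only error bound for this rule that we know of is \cite[Proposition 5.7]{HJP}, in which $\Delta^2$ is multiplied by a constant involving the conditioning of $g(\X)$. When $p>n$, the set $g(\X)$ lies within $O(\Delta^2)$ of a proper affine subspace, so this conditioning deteriorates as $\Delta\to0$, however well $\X$ is chosen. When $g(\X)$ is underdetermined, the stated bound does not hold (Example \ref{ex:first}). It is therefore natural to ask what the order of accuracy of the rule is.

The main goal of this paper is to answer that question. Suppose that $\X$ has $m$ directions, and let $\nu_j$ be the dimension of the space of restrictions to $\X$ of polynomials of degree at most $j$ that vanish at the reference point. Let $s$ be the least degree of a polynomial that vanishes on $\X$ but has nonzero GCSG. Let $\kappa$ be the least $j$ with $\nu_j\geq\min\{m,p\}$ (lowered by one for certain sets that contain opposite directions). Theorem \ref{thm:main} states that, for generic $g$, the worst-case error over $\mathcal C^\beta$ functions $f$, $\beta\geq3$, has exact order $\Delta^\omega$, where
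\begin{equation}\label{eq:omega}
\omega=\begin{cases}2&\text{if }p\leq\nu_2,\\ \min\{2,\ s-1,\ s-1+\beta-\kappa\}&\text{if }p>\nu_2.\end{cases}
\end{equation}
Thus the rule can have order two although $g(\X)$ degenerates, and it can diverge although $\X$ is well poised. We also find the order when $g$ is fixed and $\X$ is generic, and we show that, for $m\geq2$, the centrally symmetric sample sets are the only ones that are safe for all $g$. A second goal is to repair the rule without additional function evaluations.

Some of our tools come from other areas. Sorting Taylor terms by degree against a finite point set is the idea behind the least interpolation of de Boor and Ron \cite{dBR}. Divergence on special point sets is known in the flat limit of kernel interpolation \cite{DF}, and Barthelm\'e and Usevich \cite{BU} study that limit with a graded orthogonal basis like the one in Section \ref{sec:order}. Regularization is used for gradient estimation from random data on a manifold in \cite{ABT}. These works do not consider the chain rule, where the order results from a competition between the errors of its two factors.

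The paper is organized as follows. Section \ref{sec:prel} contains the definitions and two motivating examples. Section \ref{sec:bounds} gives an error bound that is valid for every rank of $g(\X)$. Section \ref{sec:order} determines the exact order. Section \ref{sec:repair} presents two modified rules, and Section \ref{sec:conclusion} lists some remaining questions.

\section{Preliminaries}\label{sec:prel}

Vectors carry the Euclidean norm, and matrices and higher derivatives carry the induced operator norms. The Moore--Penrose pseudoinverse of $A$ is $A^\dagger$, the coordinate vectors are $e^i$, and $\one$ is the vector of ones. We write $a(t)\asymp b(t)$ if $a(t)/b(t)$ lies between two positive constants for all small $t>0$. Numbered references to \cite{HJP} are to its arXiv version of June 2020.

\begin{df}[GCSG and its chain rule \cite{HJP}]
For an ordered set $\X=\langle x^0,x^0+d^1,\ldots,x^0+d^m\rangle$, let $\X^-=\langle x^0,x^0-d^1,\ldots,x^0-d^m\rangle$ and $S=S(\X)=[d^1~\cdots~d^m]$. The \emph{GCSG} of a real-valued function $\varphi$ over $\X$ is
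\[
\nc\varphi(\X)=(S^\top)^\dagger\delta^c_\varphi(\X),\qquad \delta^c_\varphi(\X)_i=\tfrac12\big(\varphi(x^0+d^i)-\varphi(x^0-d^i)\big).
\]
For $g:\R^n\to\R^p$, the rows of $J^c_g(\X)$ are the transposed GCSGs of the components of $g$. Let $g(\X)=\langle g(x^0),g(x^0+d^1),\ldots,g(x^0+d^m)\rangle$ and $S_g=S(g(\X))$. The \emph{centred simplex chain rule} is
\[
\ncc(f\circ g)(\X)=J^c_g(\X)^\top\nc f(g(\X)).
\]
\end{df}

The points of $\X$ are distinct throughout; those of $g(\X)$ need not be. We translate so that $x^0=0$ and $g(0)=0$, and we assume that $\rank S=n$. The last assumption loses nothing. Indeed, if the columns of $U$ form an orthonormal basis of $\Span S$ and $S=US'$, then $(S^\top)^\dagger=U(S'^\top)^\dagger$. Hence our results, applied to $x\mapsto g(Ux)$, describe the error relative to the projection of $\nabla(f\circ g)(0)$ onto $\Span S$.

We fix the shape of the sample set and shrink it: $\X_t=\langle0,td^1,\ldots,td^m\rangle$ has radius $\Delta=t\max_i\|d^i\|$. The next two examples show what can happen with the most familiar shape.

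\begin{ex}\label{ex:first}
Let $d^i=e^i$ for $i=1,\ldots,n$, let $g(x)=(x,\|x\|^2)$ and let $f(y)=y_{n+1}$. On $\X_t$ we have $S_g^\top=[t\Id~~t^2\one]$, $\delta^c_f=t^2\one$ and $(J^c_g)^\top=[\Id~~0]$. Therefore
\[
\ncc(f\circ g)(\X_t)=\frac{t}{1+nt^2}\,\one,\qquad\text{while}\qquad\nabla(f\circ g)(0)=0.
\]
Asymptotically, this is the error of forward differences. Here $S$ and $S_g$ have full rank and $f,g$ have degree at most two, so \cite[Proposition 5.7 and Corollary 5.8(b)]{HJP} would give error zero. The proof there replaces $\nabla f$ by its projection onto $\Span S_g$ in the exact chain rule. That step is valid when $\rank S_g=p$, but not in general.
\end{ex}

\begin{ex}\label{ex:second}
Let $n=m=p=2$ and $d^i=e^i$. For even $N\geq6$, let $g(x)=(x_1+2x_2,\ x_1^2+2x_2^2+x_1^N)$ and $f(y)=y_1^3$. Then
\[
\ncc(f\circ g)(\X_t)=\begin{bmatrix}1&0\\2&0\end{bmatrix}\begin{bmatrix}t&t^2+t^N\\2t&2t^2\end{bmatrix}^{-1}\begin{bmatrix}t^3\\8t^3\end{bmatrix}=(4t^2+3t^{4-N})\begin{bmatrix}1\\2\end{bmatrix},
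\]
which is unbounded as $t\to0$.
\end{ex}

The function $g$ in Example \ref{ex:second} is special. We will see that, on other sample sets, divergence occurs for generic $g$.

We now fix notation for the rest of the paper. Let $A=(S^\top)^\dagger=(SS^\top)^{-1}S$. For a scalar- or vector-valued function $\varphi$ on $\R^n$, let $[\varphi]$ be the matrix whose $i$th row is $\varphi(d^i)^\top$, and let
\[
\Lambda\varphi=\tfrac12A\big([\varphi]-[\varphi(-\,\cdot)]\big).
\]
For scalar $\varphi$, this is $\nc\varphi(\X)$. Let $J$ be the Jacobian of $g$ at $0$ and let $G_j$ be the homogeneous Taylor term of $g$ of degree $j$, so that $G_1(x)=Jx$. Put $g_t(x)=g(tx)$ and $H_t=[g_t]$. Then $S(g(\X_t))^\top=H_t$ and $J^c_g(\X_t)^\top=t^{-1}\Lambda g_t$. For the outer function, put
\[
v=\nabla f(0),\qquad\rho(y)=\tfrac12\big(f(y)-f(-y)\big)-v^\top y,\qquad r_t=[\rho\circ g_t].
\]
Then $\delta_t:=\delta^c_f(g(\X_t))=H_tv+r_t$. The errors of the outer GCSG and of the chain rule are
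\begin{align}
w_t&=\nc f(g(\X_t))-v=H_t^\dagger r_t-(\Id-H_t^\dagger H_t)v,\label{eq:w}\\
\err_t(f)&=\ncc(f\circ g)(\X_t)-\nabla(f\circ g)(0)=t^{-1}(\Lambda g_t)(v+w_t)-J^\top v.\label{eq:err}
\end{align}

\begin{df}[Worst-case error]
For an integer $\beta\geq3$, let $\F_\beta$ be the set of $\mathcal C^\beta$ functions on the closed unit ball of $\R^p$ whose derivatives of orders $1,\ldots,\beta$ have norm at most one. For small $t>0$, let
\[
\E_\beta(t)=\sup_{f\in\F_\beta}\|\err_t(f)\|.
\]
\end{df}

Let $\Pi_j$ be the space of polynomials on $\R^n$ of degree at most $j$ that vanish at $0$. Let $V_j=\{[\pi]:\pi\in\Pi_j\}\subseteq\R^m$ and $\nu_j=\dim V_j$. For $j\geq1$, let $P_j$ be the orthogonal projector onto $V_j\cap V_{j-1}^\perp$. Products of $m$ affine functions interpolate arbitrary data on $\X$ by linear combination, so $V_m=\R^m$ and $\sum_jP_j=\Id$. If $V_j=V_{j-1}$, then multiplication by the coordinate functions gives $V_{j+1}=V_j$. Hence $\nu_j$ increases strictly until it reaches $m$.

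\begin{df}[Degrees of a sample set]
Define
\begin{align*}
s&=\inf\{j:\text{some }\pi\in\Pi_j\text{ has }[\pi]=0\text{ and }\Lambda\pi\neq0\},\\
k&=\min\{j:\nu_j\geq\min\{m,p\}\},\\
W&=\{a\in\R^m:a_i=-a_l\text{ whenever }d^i=-d^l\}.
\end{align*}
Let $\kappa=k$ if $P_kW\neq\{0\}$, and let $\kappa=k-1$ otherwise. We call $\X$ \emph{symmetric} if $\X$ and $\X^-$ consist of the same points.
\end{df}

Note that $P_j\neq0$ for $1\leq j\leq k$. In particular, $\kappa=k$ whenever no two directions are opposite. All of these integers can be found by computing ranks of matrices.

\begin{lem}\label{lem:basic}
The following hold.
\begin{itemize}
\item[(a)] We have $s\geq2$, with equality if and only if some quadratic polynomial vanishes on $\X$ and has nonzero gradient at $0$. Equality holds whenever $m<2n$.
\item[(b)] We have $s=\infty$ if and only if $\X$ is symmetric. In that case $\Lambda\varphi=A[\varphi]$ for all $\varphi$.
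\item[(c)] For each integer $q$ with $2\leq q\leq s$, there is $R\in\R^{n\times m}$ such that $\Lambda\pi=R[\pi]$ for all $\pi\in\Pi_{q-1}$. For $q=2$, one can take $R=A$.
\item[(d)] There is $a\in W$ with $P_\kappa a\neq0$. If $\kappa=k-1$, then $a$ can be chosen in $V_\kappa$.
\end{itemize}
\end{lem}
\begin{proof}
(a) A linear $\pi$ with $[\pi]=0$ is zero, and $\Lambda\pi=\nabla\pi(0)$ on $\Pi_2$. This proves the first sentence. Suppose that $s\geq3$, and choose a linear function $\ell$ that vanishes at no $d^i$. If $\ell_1,\ell_2$ are linear and $[\ell_1+\ell\ell_2]=0$, then $\ell_1=0$, so $[\ell_2]=0$ and $\ell_2=0$. Thus $m\geq2n$.

(b) We have $A[\varphi]=(SS^\top)^{-1}\sum_id^i\varphi(d^i)^\top$. If $\X$ is symmetric, then $A[\varphi(-\,\cdot)]=-A[\varphi]$, so $\Lambda\varphi=A[\varphi]$ and $s=\infty$. Otherwise, some $-d^i$ is not in $\X$. A polynomial $\pi$ equal to one at $-d^i$ and to zero on the rest of $\X\cup\X^-$ has $[\pi]=0$ and $\Lambda\pi=-\frac12(SS^\top)^{-1}d^i\neq0$.

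(c) On $\Pi_{q-1}$, the kernel of $\pi\mapsto[\pi]$ is contained in the kernel of $\Lambda$. For linear $\pi$, we have $\Lambda\pi=A[\pi]$.

(d) Only the case $P_kW=\{0\}$ needs proof. Choose a monomial $\mu$ of degree $k$ with $P_k[\mu]\neq0$. Then $[\mu]\notin W$, so $k$ is even. Write $\mu=x_l\pi$, where $\pi$ has odd degree $k-1$, and let $a=[\pi]\in W\cap V_{k-1}$. If $a$ were in $V_{k-2}$, then $[\mu]$ would be in $V_{k-1}$. Hence $P_{k-1}a\neq0$.
\end{proof}

\section{Error bounds for the chain rule}\label{sec:bounds}

We first show that the error $w_t$ of the outer GCSG reaches the final answer only after multiplication by a factor of order $\Delta^{s-1}$. For any $R\in\R^{n\times m}$, equation \eqref{eq:err} can be written as
\begin{equation}\label{eq:identity}
\err_t(f)=(t^{-1}\Lambda g_t-J^\top)v+t^{-1}RH_tw_t+t^{-1}Z_tw_t,\qquad Z_t=\Lambda g_t-RH_t.
\end{equation}
The advantage of this form is that $H_tw_t$ is small even when $w_t$ is large.

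\begin{thm}\label{thm:bound}
Let $q$ and $R$ be as in Lemma \ref{lem:basic}(c). Let $g$ be $\mathcal C^{\max\{q,3\}}$ on the closed ball of radius $\Delta$ about $0$, with $j$th derivative bounded by $M_j$. Let $\nabla^2f$ be $L$-Lipschitz on the closed ball of radius $M_1\Delta$ about $0$. Then
\begin{equation}\label{eq:bound}
\|\err_t(f)\|\leq\frac{\sqrt m}{t}\left(\frac{\|A\|M_3\|v\|+\|R\|LM_1^3}{6}\,\Delta^3+\frac{(\|A\|+\|R\|)M_q}{q!}\,\Delta^q\|w_t\|\right),
\end{equation}
and
\[
\|w_t\|\leq\frac{\sqrt m\,LM_1^3}{6}\|H_t^\dagger\|\Delta^3+\dist(v,\Span S_g).
\]
If $\X$ is symmetric and $g$ is $\mathcal C^3$, then \eqref{eq:bound} holds with $R=A$ and without the term containing $w_t$.
\end{thm}
\begin{proof}
By Taylor's theorem, $|\rho(y)|\leq L\|y\|^3/6$, and the odd part of $g$ differs from $Jx$ by at most $M_3\|x\|^3/6$. Since $A[G_1]=J^\top$, we obtain
\begin{equation}\label{eq:taylor}
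\|r_t\|\leq\frac{\sqrt m}{6}LM_1^3\Delta^3,\qquad\|\Lambda g_t-tJ^\top\|\leq\frac{\sqrt m}{6}\|A\|M_3\Delta^3.
\end{equation}
The bound on $w_t$ now follows from \eqref{eq:w}. Also, $H_tw_t=H_tH_t^\dagger r_t$ is an orthogonal projection of $r_t$, so $\|H_tw_t\|\leq\|r_t\|$. This bounds the first two terms of \eqref{eq:identity}. The Taylor polynomial of $g_t$ of degree $q-1$ contributes nothing to $Z_t$, and the remainder has norm at most $M_q\Delta^q/q!$ at each point $\pm d^i$. Hence $\|Z_t\|\leq\sqrt m(\|A\|+\|R\|)M_q\Delta^q/q!$. In the symmetric case, $R=A$ gives $Z_t=0$ by Lemma \ref{lem:basic}(b).
\end{proof}

To compare this with \cite{HJP}, suppose that $\rank S_g=p$, and let $\widehat S_g$ be $S_g$ divided by the radius of $g(\X_t)$. The bound there is $O(\Delta^2+\Delta^2\|\widehat S_g^\dagger\|)$. Since $w_t=H_t^\dagger r_t=O(\Delta^2\|\widehat S_g^\dagger\|)$, inequality \eqref{eq:bound} gives $O(\Delta^2+\Delta^{q+1}\|\widehat S_g^\dagger\|)$. So the conditioning term gains at least one power of $\Delta$ on every sample set. On symmetric sets it disappears, and the next result shows that symmetry is necessary for this.

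\begin{prop}\label{prop:symmetric}
Let $m\geq2$ and $\beta\geq3$. Then $\E_\beta(t)\to0$ for every $\mathcal C^\infty$ function $g:\R^n\to\R^2$ with $g(0)=0$ if and only if $\X$ is symmetric.
\end{prop}
\begin{proof}
Sufficiency is part of Theorem \ref{thm:bound}. Suppose that $-d^1\notin\X$. Choose a linear function $\ell$ that is injective on $\X\cup\X^-$. Choose $\chi_\pm\in\mathcal C_c^\infty(\R^n\setminus\{0\})$ equal to one at $\pm d^1$ and to zero on the rest of $\X\cup\X^-$. Let $\Omega$ be a compact annulus about $0$ that contains both supports and all $\pm d^i$, and let $t_j\downarrow0$ be such that the sets $t_j\Omega$ are disjoint. With $\varepsilon_j=\exp(-1/t_j)$, the function
\[
\phi(x)=\sum_j\big(\varepsilon_j^2\chi_+(x/t_j)+\varepsilon_j\chi_-(x/t_j)\big)
\]
is $\mathcal C^\infty$. Let $g=(\ell,\phi)$. Choose an odd $\psi\in\mathcal C_c^\infty(\R\setminus\{0\})$ with $[\psi\circ\ell]=e^1$. For a small constant $c>0$ and $t=t_j\leq1$, the function $f(y)=ct^\beta\psi(y_1/t)$ is in $\F_\beta$, and it has $v=0$ and $\delta_t=ct^\beta e^1$. The columns $t[\ell]$ and $\varepsilon_j^2e^1$ of $H_t$ are independent, so $w_t=(0,ct^\beta\varepsilon_j^{-2})$. Therefore $\err_t(f)=\frac c2t^{\beta-1}(1-\varepsilon_j^{-1})Ae^1$, which is unbounded as $j\to\infty$.
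\end{proof}

\section{The exact order of accuracy}\label{sec:order}

We consider two settings. In the first, the sample set is arbitrary and the inner function is generic. In the second, the roles are exchanged.

\subsection{Generic inner functions}

We say that a statement holds for \emph{generic} $g$ if there is a nonzero polynomial in finitely many Taylor coefficients at $0$ such that the statement holds for every $\mathcal C^\infty$ function $g$, $g(0)=0$, at which this polynomial does not vanish. The excluded coefficients form a closed set of measure zero. Finitely many generic conditions can be imposed at once, and a rational function of the coefficients that is not identically zero is defined and nonzero for generic $g$.

\begin{thm}\label{thm:main}
Fix $\X$, $p\geq1$ and $\beta\geq3$, and let $\omega$ be given by \eqref{eq:omega}. Then $\E_\beta(t)\asymp t^\omega$ for generic $g:\R^n\to\R^p$.
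\end{thm}

The proof requires two lemmas. Let $T_t=\sum_jt^jP_j$. If $\varphi$ is smooth, $\varphi(0)=0$ and $\varphi_j$ are its homogeneous Taylor terms, then $P_j[\varphi_l]=0$ for $l<j$. Consequently,
\begin{equation}\label{eq:graded}
T_t^{-1}[\varphi(t\,\cdot)]=\sum_jP_j[\varphi_j]+O(t).
\end{equation}
In particular,
\[
H_t=T_tB_t,\qquad B_t=B+O(t),\qquad B=\sum_jP_j[G_j].
\]
If $s<\infty$, we fix $R$ from Lemma \ref{lem:basic}(c) with $q=s$. Then
\[
Z_t=t^s(Z+O(t)),\qquad Z=\Lambda G_s-R[G_s].
\]
The first lemma says that $Z$ can be varied independently of $B$. This is what excludes cancellation in the product $Z_tw_t$.

\begin{lem}\label{lem:onto}
Suppose that $s<\infty$. There is $b\in\R^n$, depending only on $\X$, such that with $z=Z^\top b$ the linear map from the Taylor coefficients of $g$ to $(B,z)\in\R^{m\times p}\times\R^p$ is onto.
\end{lem}
\begin{proof}
The map $\pi\mapsto P_j[\pi]$ sends the homogeneous polynomials of degree $j$ onto the range of $P_j$, so $B$ takes every value. Choose $\pi\in\Pi_s$ with $[\pi]=0$ and $b:=\Lambda\pi\neq0$, and let $\pi_s$ be its homogeneous part of degree $s$. Since $\pi-\pi_s\in\Pi_{s-1}$, we have
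\[
P_s[\pi_s]=P_s[\pi]=0,\qquad\Lambda\pi_s-R[\pi_s]=\Lambda\pi-R[\pi]=b.
\]
Hence adding $\pi_s(x)u$ to $g(x)$, where $u\in\R^p$, leaves $B$ unchanged and adds $\|b\|^2u$ to $z$.
\end{proof}

For the second lemma we use a classical formula that goes back to Jacobi (see \cite{BT}). For $I\subseteq\{1,\ldots,m\}$ with $|I|=p$, let $E_I$ be the matrix that extracts the rows indexed by $I$. If $M\in\R^{m\times p}$, $p\leq m$, and every $E_IM$ is invertible, then
\begin{equation}\label{eq:jacobi}
M^\dagger=\frac{\sum_I\det(E_IM)^2\,(E_IM)^{-1}E_I}{\sum_I\det(E_IM)^2}.
\end{equation}

\begin{lem}\label{lem:limit}
Suppose that $s<\infty$. For generic $g$, the matrix $H_t$ has full rank for small $t>0$, and $\Theta_t=H_t^\dagger T_t$ converges to a matrix $\Theta$ that is a rational function of $B$. Moreover, the following hold.
\begin{itemize}
\item[(a)] If $j>k$, then $\Theta_tP_j=O(t^{2(j-k)})$.
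\item[(b)] If $j\leq k$ and $a\in\R^m$ are fixed and $P_ja\neq0$, then $z^\top\Theta P_ja\neq0$ for generic $g$.
\item[(c)] If $p\leq m$ and $j<k$, then multiplying $G_j$ by $\lambda\neq0$ divides $\Theta P_j$ by $\lambda$ and leaves $\Theta P_k$ unchanged.
\end{itemize}
\end{lem}
\begin{proof}
We use coordinates in an orthonormal basis $u_1,\ldots,u_m$ of $\R^m$ such that $u_i$ lies in the range of $P_{j_i}$ and $j_1\leq\cdots\leq j_m$. For (b), we choose the basis so that $P_ja$ is a multiple of one of its members; the map $\Theta_t$ does not depend on this choice. In these coordinates $T_t$ is diagonal. By Lemma \ref{lem:onto}, all maximal minors of $B$ are nonzero for generic $g$. The same is then true of $B_t$ and $H_t$ for small $t>0$.

If $p>m$, then $H_t^\dagger=B_t^\dagger T_t^{-1}$, so $\Theta=B^\top(BB^\top)^{-1}$. This matrix is injective, and $P_j=0$ for $j>k$.

If $p\leq m$, then $j_p=k$. Put $\tau(I)=\sum_{i\in I}j_i$. Formula \eqref{eq:jacobi} gives
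\[
\Theta_t=\sum_I\alpha_I(t)(E_IB_t)^{-1}E_I,\qquad
\alpha_I(t)=\frac{t^{2\tau(I)}\det(E_IB_t)^2}{\sum_{I'}t^{2\tau(I')}\det(E_{I'}B_t)^2}.
\]
Call $I$ \emph{minimal} if it minimizes $\tau$. This means that $I$ contains every $i$ with $j_i<k$ and no $i$ with $j_i>k$. The weights $\alpha_I(t)$ converge to limits $\alpha_I$ that sum to one, are proportional to $\det(E_IB)^2$ for minimal $I$, and are zero otherwise. So $\Theta=\sum_I\alpha_I(E_IB)^{-1}E_I$ is rational in $B$. If $I$ contains an index $i$ with $j_i>k$, then $\tau(I)$ exceeds its minimum by at least $j_i-k$. Since $E_Iu_i=0$ for $i\notin I$, this proves (a). Multiplying $G_j$ by $\lambda$ multiplies the rows of $B$ with $j_i=j$ by $\lambda$. For $j<k$ these rows belong to every minimal $I$, so the $\alpha_I$ do not change, and (c) follows. Finally, every $i$ with $j_i\leq k$ belongs to some minimal set, so
\[
u_i^\top B\Theta u_i=\sum_{I\ni i}\alpha_I>0.
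\]

In both cases, the vector $\Theta P_ja$ in (b) is nonzero. It depends only on $B$, so Lemma \ref{lem:onto} shows that the rational function $z^\top\Theta P_ja$ is not identically zero.
\end{proof}

Since $H_t^\dagger=\sum_jt^{-j}\Theta_tP_j$, Lemma \ref{lem:limit} implies that
\begin{equation}\label{eq:Hdagger}
H_t^\dagger P_k=O(t^{-k}),\qquad H_t^\dagger(\Id-P_k)=O(t^{1-k}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Below, $c>0$ denotes a constant independent of $t$, chosen small enough that the function $f$ under consideration belongs to $\F_\beta$.

\emph{Step 1: the order is at most two.} Let $f$ be linear with gradient $v=c\,g(td^1)/t=cJd^1+O(t)$. Then $r_t=0$ and $v$ lies in the row space of $H_t$, so $w_t=0$. Since $\Lambda G_2=0$, equation \eqref{eq:err} gives
\[
\err_t(f)=ct^2(\Lambda G_3)Jd^1+O(t^3).
\]
The vector $(\Lambda G_3)Jd^1$ is polynomial in the Taylor coefficients. For $g=(\ell+\ell^3)e^1$ with $\ell(x)=x^\top d^1$, it equals $\|d^1\|^2\Lambda\ell^3$, and this is nonzero because $(d^1)^\top SS^\top\Lambda\ell^3=\sum_i\ell(d^i)^4>0$. Hence $\E_\beta(t)/t^2$ is bounded away from zero for generic $g$.

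Together with Theorem \ref{thm:bound}, this settles the case $s=\infty$. From now on $s<\infty$. By \eqref{eq:identity} and \eqref{eq:taylor}, uniformly for $f\in\F_\beta$,
\begin{equation}\label{eq:reduced}
\err_t(f)=t^{s-1}(Z+O(t))w_t+O(t^2).
\end{equation}

\emph{Step 2: the upper bound.} If $p\leq\nu_2$, then $H_t$ has full column rank and $k\leq2$. So $w_t=H_t^\dagger r_t=O(t)$ and $\E_\beta(t)=O(t^2)$, which completes the proof in this case.

Now let $p>\nu_2$. By \eqref{eq:w} and \eqref{eq:reduced}, it suffices to show that $H_t^\dagger r_t=O(1+t^{\beta-\kappa})$. Write $\rho=F+\tilde\rho$, where $F$ is the Taylor polynomial of $\rho$ of degree $\beta-1$. Both parts are odd, and
\[
\tilde\rho(y)=O(\|y\|^\beta),\qquad\nabla\tilde\rho(y)=O(\|y\|^{\beta-1}).
\]
The coefficients of $F$ are bounded uniformly on $\F_\beta$, so \eqref{eq:graded} gives
\[
H_t^\dagger[F\circ g_t]=\Theta_tT_t^{-1}[F\circ g_t]=O(1).
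\]
The vector $a_t=[\tilde\rho\circ g_t]$ is $O(t^\beta)$. If $\kappa=k$, then \eqref{eq:Hdagger} finishes the estimate. Suppose that $\kappa=k-1$. If $d^l=-d^i$, then
\[
(a_t)_i+(a_t)_l=\tilde\rho\big(g(td^i)\big)-\tilde\rho\big(-g(-td^i)\big)=O(t^{\beta+1}),
\]
because the two arguments are $O(t)$ and differ by $O(t^2)$. Thus $a_t$ is within $O(t^{\beta+1})$ of $W$. As $P_kW=\{0\}$, we get $P_ka_t=O(t^{\beta+1})$, and \eqref{eq:Hdagger} gives $H_t^\dagger a_t=O(t^{\beta+1-k})$, as required.

It remains to show that each of the exponents $s-1+\beta-\kappa$ and $s-1$ gives a lower bound when it is smaller than two and $p>\nu_2$.

\emph{Step 3: the exponent $s-1+\beta-\kappa$.} Let $a\in W$ be given by Lemma \ref{lem:basic}(d). Then $t^\kappa H_t^\dagger a\to\Theta P_\kappa a$. This follows from \eqref{eq:Hdagger} if $\kappa=k$, and from $a\in V_\kappa$ if $\kappa=k-1$. For generic $g$, the map $J$ is injective on the finite set $\X\cup\X^-$. Since $a\in W$, there is then an odd $\psi\in\mathcal C_c^\infty(\R^p\setminus\{0\})$ that equals $a_i$ near $Jd^i$ for each $i$. Let $f(y)=ct^\beta\psi(y/t)$. Since $g(td^i)/t\to Jd^i$, we have $v=0$ and $r_t=ct^\beta a$ for small $t$. By \eqref{eq:reduced},
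\[
b^\top\err_t(f)=ct^{s-1+\beta-\kappa}\big(z^\top\Theta P_\kappa a+o(1)\big)+O(t^2),
\]
and Lemma \ref{lem:limit}(b) gives the lower bound.

\emph{Step 4: the exponent $s-1$.} Here $s=2$. By \eqref{eq:reduced}, it suffices to find one $f\in\F_\beta$ for which $w_t$ converges to a vector $w_0$ with $z^\top w_0\neq0$.

If $p>m$, let $f$ be linear with $v=-cz$. Then $w_0=c(\Id-B^\dagger B)z$ and $z^\top w_0=c\|(\Id-B^\dagger B)z\|^2$. This is nonzero for generic $g$ by Lemma \ref{lem:onto}.

If $\nu_2<p\leq m$, then $k\geq3$ and $p>n$. For generic $g$ we therefore have $J^\dagger=(J^\top J)^{-1}J^\top$ and $J^\dagger J=\Id$. Let $j$ be the odd member of $\{k-1,k\}$, so that $j\geq3$. Choose a monomial $\pi$ of degree $j$ with $P_j[\pi]\neq0$, and let $f(y)=c\pi(J^\dagger y)$. Then $v=0$ and $\rho=f$. The Taylor series of $f\circ g$ begins with $c\pi+c\tilde\pi$, where $\tilde\pi=(\nabla\pi)^\top J^\dagger G_2$ is homogeneous of degree $j+1$. By \eqref{eq:graded} and Lemma \ref{lem:limit}(a), the limit $w_0$ exists and
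\begin{equation}\label{eq:w0}
c^{-1}z^\top w_0=z^\top\Theta P_j[\pi]+z^\top\Theta P_{j+1}[\tilde\pi].
\end{equation}
The right-hand side is a rational function of the Taylor coefficients of $g$. Its first term is not identically zero, by Lemma \ref{lem:limit}(b). If $j=k$, then its second term vanishes. If $j=k-1$, multiply $G_j$ by $\lambda$. This does not affect $z$ or $\tilde\pi$, which depend only on $G_1$ and $G_2$. By Lemma \ref{lem:limit}(c), the first term is divided by $\lambda$ and the second is unchanged. In either case \eqref{eq:w0} is not identically zero, so it is nonzero for generic $g$.
\end{proof}

Taking $\beta\geq\kappa$ shows that, for generic $g$ and $f\in\mathcal C^\infty$, the error is always $O(t)$. By Step 4, the loss of second order is then caused by a single polynomial $f$. Generic divergence requires $f$ of limited smoothness. If $\omega<0$, the uniform boundedness principle provides a single $f\in\F_\beta$ whose error is unbounded as $t\to0$. The next example displays the mechanism.

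\begin{ex}\label{ex:line}
Let $n=2$ and $N\geq2$, and take the directions $e^1,2e^1,\ldots,Ne^1,e^2$, as might be left by a line search and one further evaluation. The polynomial $x_2^2-x_2$ shows that $s=2$, and $\nu_j=j+1$ for $1\leq j\leq N$. Hence $\omega=\min\{1,\beta+2-p\}$ for $4\leq p\leq N+1$, and $\omega=2$ for $p\leq3$. So every integer $\omega\leq2$ occurs already in the plane.

For a concrete instance, let $g(x)=(x_1,\ldots,x_1^{N-1},\,x_1^N+x_2^2,\,x_2)$ and $f(y)=\phi(y_1)$ with $\phi$ odd. Let $\gamma=\nc f(g(\X_t))$. The first $N$ equations of $H_t\gamma=\delta_t$ show that $\gamma_N$ is the divided difference $\phi[0,t,\ldots,Nt]$. The last equation gives $\gamma_{N+1}=-t\gamma_N$. Therefore
\[
\big(\ncc(f\circ g)(\X_t)\big)_2=\gamma_{N+1}=-t\,\phi[0,t,\ldots,Nt],
\]
although $f\circ g$ does not depend on $x_2$. For the $\mathcal C^3$ function $\phi(y)=y|y|^{5/2}$, this is a nonzero multiple of $t^{9/2-N}$.
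\end{ex}

Table \ref{tab:orders} lists further cases. In its last row, $x_1^2-x_1$ shows that $s=2$, and $\nu_j=\sum_{i=1}^j\binom ni$.

\begin{table}[ht]\centering
\caption{Order of the chain rule for generic $g$ and $\beta=3$}\label{tab:orders}
\medskip
\begin{tabular}{|l||c|l|}\hline
Sample set&$s$&Order $\omega$\\\hline
Determined ($m=n$)&$2$&$2$ if $p\leq n$, and $1$ if $p>n$\\\hline
Poised for interpolation of degree $j\geq2$&$>j$&$2$\\\hline
Symmetric&$\infty$&$2$\\\hline
Example \ref{ex:line}&$2$&$\min\{2,5-p\}$ if $p\leq N+1$\\\hline
Vertices of $[0,1]^n$, $n\geq3$&$2$&$4-n$ if $p\geq2^n-1$\\\hline
\end{tabular}
\end{table}

\subsection{Generic sample sets}

We now fix $g$, which may be degenerate, and ask how many randomly chosen directions are needed. Let $O_j\subseteq\R^p$ be the span of the partial derivatives of $g$ at $0$ of orders $1,\ldots,j$. The space $O_2$ is the \emph{second osculating space} of $g$. Its dimension is at most $\min\{p,n(n+3)/2\}$.

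\begin{thm}\label{thm:osculating}
Let $g$ be real analytic near $0$ with $J\neq0$, and let $m\geq n$. For almost every $(d^1,\ldots,d^m)$ and every $\beta\geq3$,
\[
\E_\beta(t)=O(t^2)\quad\text{if }m\geq\dim O_2,\qquad\quad\E_\beta(t)\asymp t\quad\text{if }m<\dim O_2.
\]
\end{thm}
\begin{proof}
An orthogonal change of coordinates in $\R^p$ does not change $\E_\beta$, so we use an orthonormal basis adapted to $O_1\subseteq O_2\subseteq\cdots$. By analyticity, the components of $g$ orthogonal to every $O_j$ vanish near $0$. They give zero columns of $H_t$, $\Lambda g_t$ and $J^\top$, and we discard them.

The $l$th component of $g$ now has a lowest Taylor term $\pi_l$ of degree $n_l$, with $n_1\leq\cdots\leq n_p$, and $n_l\leq j$ if and only if $l\leq\dim O_j$. The $\pi_l$ are linearly independent. Indeed, a combination of those of degree $j$ has the form $u^\top G_j$ with $u\in O_j\cap O_{j-1}^\perp$, and if it vanishes, then $u\perp O_j$ and $u=0$. It follows that every minor of the $m\times p$ matrix $Y=(\pi_l(d^i))$ is a nonzero polynomial in the directions. For almost every choice of directions, all these minors are nonzero and $\rank S=n$. With $D_t=\operatorname{diag}(t^{n_1},\ldots,t^{n_p})$, we have
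\[
H_t=Y_tD_t,\qquad\Lambda g_t=\Gamma_tD_t,\qquad Y_t\to Y,\qquad\Gamma_t=O(1).
\]

We apply \eqref{eq:identity} with a bounded matrix $R$ that depends on $t$; its first two terms are still $O(t^2)$. If $p\leq m$, then $R=\Gamma_tY_t^\dagger$ gives $Z_t=0$, so $\E_\beta(t)=O(t^2)$. If $p>m$, let $R=\Gamma_t'(Y_t')^{-1}$, where primes denote the first $m$ columns. The first $m$ columns of $Z_t$ then vanish, so $Z_t=O(t^{n_{m+1}})$. The first $m$ columns of $H_t$ show that $H_t^\dagger=O(t^{-n_m})$, so $w_t=O(1+t^{3-n_m})$. Since $n_{m+1}\geq n_m$, we obtain
\[
\E_\beta(t)=O(t^2+t^{n_{m+1}-1}).
\]
If $m\geq\dim O_2$, then $n_{m+1}\geq3$. Otherwise $n_{m+1}=2$, because $m\geq n\geq\dim O_1$. This proves both upper bounds.

Suppose that $m<\dim O_2$. The signed maximal minors of the first $m+1$ columns of $Y_t$ form a null vector $\xi(t)$ of these columns, and each entry of $\xi(t)$ has a nonzero limit. Let $f$ be linear, with $v_l=ct^{2-n_l}\xi_l(t)$ for $l\leq m+1$ and $v_l=0$ otherwise. Then $f\in\F_\beta$ for a small constant $c>0$. We have $H_tv=0$, so the rule returns zero. On the other hand,
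\[
J^\top v=ct\sum_{n_l=1}\xi_l(t)\nabla\pi_l.
\]
The sum is nonempty and the vectors $\nabla\pi_l$ in it are independent, so $\|J^\top v\|\asymp t$.
\end{proof}

\section{Modified chain rules}\label{sec:repair}

The rule can lose accuracy for two reasons: the pseudoinverse may amplify $r_t$, or the sampled values of $f$ may contain too little information. In this section we separate these causes and remove them in turn.

\subsection{Damping the pseudoinverse}

The first modification is Tikhonov regularization at the scale of $r_t$. It uses exactly the same function values as $\ncc$.

\begin{df}[Damped chain rule]
The \emph{damped chain rule} is $J^c_g(\X_t)^\top\gamma_t$, where
\[
\gamma_t=(H_t^\top H_t+t^6\Id)^{-1}H_t^\top\delta_t.
\]
\end{df}

Its order is decided by the following condition on $\X$ and the first two derivatives of $g$: for all $u,w\in\R^p$,
\begin{equation}\label{eq:C}
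J^\top w=0\ \text{ and }\ [G_1]u+[G_2]w=0\qquad\Longrightarrow\qquad J^\top u=0.
\end{equation}
If $s\geq3$, then \eqref{eq:C} holds for every $g$, by Lemma \ref{lem:basic}(a) applied to $u^\top G_1+w^\top G_2$. No genericity is assumed in the next theorem.

\begin{thm}\label{thm:damped}
Let $g$ be $\mathcal C^3$ near $0$.
\begin{itemize}
\item[(a)] Uniformly for $f\in\F_3$, the damped chain rule has error $O(t)$. If \eqref{eq:C} holds, then it has error $O(t^2)$.
\item[(b)] Suppose that the $2m$ vectors $\pm Jd^i$ are distinct. There is $c>0$ such that, for all small $t$, every estimate of $\nabla(f\circ g)(0)$ computed from $g$ and the values of $f$ on $g(\X_t)\cup g(\X_t)^-$ has worst-case error at least $ct^2$ on $\F_3$. If \eqref{eq:C} fails, then this error is at least $ct$.
\end{itemize}
\end{thm}
\begin{proof}
(a) The vector $\gamma_t$ minimizes $\|H_t\gamma-\delta_t\|^2+t^6\|\gamma\|^2$. At $\gamma=v$ this expression is $O(t^6)$. Hence $w=\gamma_t-v$ satisfies $w=O(1)$ and $H_tw=O(t^3)$. By \eqref{eq:taylor}, the error of the rule is $J^\top w+O(t^2)$. Expanding $H_t$ gives
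\begin{equation}\label{eq:dampedw}
[G_1]w+t[G_2]w=O(t^2).
\end{equation}
Multiplying by $A$ shows that $J^\top w=O(t)$. Condition \eqref{eq:C} is an inclusion between the kernels of two linear maps, so it provides a constant $C$ such that
\[
\|J^\top u\|\leq C\big(\|J^\top w\|+\|[G_1]u+[G_2]w\|\big)\quad\text{for all }u,w\in\R^p.
\]
Taking $u=w/t$ and using \eqref{eq:dampedw}, we find $\|J^\top w\|/t=O(t)$.

(b) If $f\in\F_3$ vanishes on $g(\X_t)\cup g(\X_t)^-$, then $f$ and $-f$ give the same data. Every estimate therefore has error at least $\|J^\top\nabla f(0)\|$ for one of them. The hypothesis implies that $Jd^i\neq0$ for all $i$. Choose an odd $\psi_0\in\mathcal C_c^\infty(\R^p)$ that vanishes near each $Jd^i$ and has $J^\top\nabla\psi_0(0)\neq0$. A small constant multiple of $t^3\psi_0(y/t)$ proves the first claim.

Now let $(u,w)$ violate \eqref{eq:C}. Then $[G_1]w=S^\top J^\top w=0$, so
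\[
H_t(w+tu)=t[G_1]w+t^2\big([G_1]u+[G_2]w\big)+O(t^3)=t^3a_t
\]
with $a_t$ bounded. Choose odd functions $\psi_i\in\mathcal C_c^\infty(\R^p\setminus\{0\})$ equal to one near $Jd^i$ and to zero near $Jd^l$ for $l\neq i$. For a small constant $c'>0$, the odd function
\[
f(y)=c'\Big((w+tu)^\top y-t^3\sum_{i=1}^m(a_t)_i\,\psi_i(y/t)\Big)
\]
belongs to $\F_3$. For small $t$ it vanishes on $g(\X_t)\cup g(\X_t)^-$, and $J^\top\nabla f(0)=c'tJ^\top u$.
\end{proof}

Under the hypothesis of (b), the damped rule thus has the optimal order among all methods, linear or not, that use these data. In Example \ref{ex:first} the hypothesis holds and \eqref{eq:C} fails, so no such method has order two on $\F_3$.

\subsection{Centring the image set}

If the points at which $f$ is evaluated may be moved, there is an elementary remedy, analogous to forward-mode differentiation. Let
\[
y^i=\tfrac12\big(g(td^i)-g(-td^i)\big),\qquad\mathcal Y_t=\langle0,y^1,\ldots,y^m\rangle.
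\]
These vectors are already available from the computation of $J^c_g(\X_t)$.

\begin{prop}\label{prop:centred}
Let $g$ be $\mathcal C^3$, let $L,M_1,M_3$ be as in Theorem \ref{thm:bound}, and let $\widehat S=tS/\Delta$. Then
\[
\big\|J^c_g(\X_t)^\top\nc f(\mathcal Y_t)-\nabla(f\circ g)(0)\big\|\leq\frac{\sqrt m}{6}\big(M_3\|\nabla f(0)\|+LM_1^3\big)\big\|(\widehat S^\top)^\dagger\big\|\Delta^2.
\]
In particular, this rule is exact when $f$ and $g$ have degree at most two.
\end{prop}
\begin{proof}
Let $K$ have rows $(y^i)^\top$, so that $\Lambda g_t=AK$. We have $\delta^c_f(\mathcal Y_t)=Kv+r$, where $r_i=\rho(y^i)$ and $\|y^i\|\leq M_1\Delta$. Since $KK^\dagger K=K$, the error equals
\[
(t^{-1}\Lambda g_t-J^\top)v+t^{-1}AKK^\dagger r.
\]
Now use \eqref{eq:taylor}, $\|KK^\dagger r\|\leq\|r\|\leq\sqrt m\,LM_1^3\Delta^3/6$ and $(\widehat S^\top)^\dagger=(\Delta/t)A$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

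The order of the centred simplex chain rule is decided by two competing effects. Flattening of the image set amplifies the Taylor remainder of $f$ by $\Delta^{-\kappa}$, and multiplication by the centred simplex Jacobian reduces the resulting error by $\Delta^{s-1}$. For generic $g$ there is no further cancellation, which gives \eqref{eq:omega}. In practice, second order can be secured by a symmetric sample set, by $\min\{p,n(n+3)/2\}$ generic directions when $g$ is analytic and $p\geq n$, by damping when $s\geq3$, or by centring the image set.

Our results concern exact function values and sample sets of fixed shape, and the constants in Section \ref{sec:order} depend on $g$ and $\X$. It would be useful to estimate these constants for random directions. We have not determined the order of the undamped rule when $g$ and $\X$ are both special, nor the optimal order in Theorem \ref{thm:damped} when some of the vectors $\pm Jd^i$ coincide. Compositions of three or more functions, in which the sample set is bent repeatedly, are another direction for future work.

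\end{document}
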